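# Mean-Field Networks Need Exponential Width to Be Linearly Connected, and Lazier Networks Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

The permutation conjecture states that wide networks trained from independent initialisations are joined by a segment of low loss once their neurons are suitably reordered. The general results in its favour align neurons one by one, which takes a width exponential in the input dimension. It has been unknown whether this cost belongs to the loss barrier or only to alignment, since a permutation can also make large errors cancel.

We show that the answer depends on the output scale. In the mean-field scaling, pad any non-affine regression task with $D$ irrelevant coordinates. Two accurate shallow ReLU networks whose neurons have moved by $O(1)$ then keep a constant barrier under every permutation, up to width $e^{\Omega(D)}$. In contrast, enlarging the output by a polylogarithmic factor removes the curse of dimensionality. For every depth and data distribution, a width independent of the dimension and of the sample size then suffices, on both the training and the test loss.

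## 1 Introduction

Averaging weights is the simplest way to combine neural networks, but for independently trained networks it usually fails. The loss rises along the segment between them, and the height of this rise is called the *barrier* (Frankle et al., 2020).

One cause is that hidden neurons have no preferred order. Entezari et al. (2022) conjectured that this is the only cause: sufficiently wide trained networks should have almost no barrier after a suitable permutation. They supported the conjecture with the following result.

**Theorem 1.1** (Entezari et al., 2022). *Consider two independent bias-free ReLU networks with one hidden layer of width $m$, hidden weights uniform in $[-d^{-1/2},d^{-1/2}]$, and output weights uniform in $[-m^{-1/2},m^{-1/2}]$. Fix $x\in\mathbb R^d$ of norm $\sqrt d$. With high probability, after some permutation, interpolating the weights and interpolating the outputs at $x$ give results that differ by $\tilde O(m^{-1/(2d+4)})$.*

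The required width is exponential in $d$. Ferbach et al. (2024) extended the approach to shallow networks trained in the mean-field regime, and to deep random networks, where their bound grows by one exponential per layer. They also proved that matching neurons to nearby neurons needs exponential width.

That lower bound concerns the distance between weights, and the barrier can be small when this distance is large. The error of the interpolated network is a sum over pairs of neurons, and among the $m!$ pairings there may be one that makes the sum cancel. A lower bound on the barrier has to exclude every such cancellation.

### Contributions

We determine, up to a polylogarithmic factor in the output scale, where cancellation becomes possible. Let $A$ be the output scale relative to the mean-field one. Thus constant $A$ is the mean-field scaling and $A=\sqrt m$ is the neural tangent scaling.

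- For constant $A$, we prove that the barrier itself suffers the curse of dimensionality (Theorem 3.3). The bound covers every permutation, and it applies to networks trained by gradient flow (Corollary 3.4). To our knowledge, it is the first lower bound on the barrier that holds up to exponential width.
- For $A$ at least polylogarithmic in $m$, we bound the barrier with no dependence on the dimension or the sample size (Theorem 3.5). This covers every depth, the test loss of every distribution, and several networks at once.
- Together, the results show that on high-dimensional padded tasks the optimal barrier is $A^{-\Theta(1)}$, up to a factor $\log m$. Below exponential width, the output scale is what controls it.

## 2 Related Work

### 2.1 Linear mode connectivity

The theory of the conjecture centres on the following problem.

**Question.** *How wide must two independently trained networks be for some permutation to bring their barrier below $\varepsilon$?*

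The closest results are those of Entezari et al. (2022) and Ferbach et al. (2024). Zhan et al. (2025) obtain dimension-free rates for the global minimisers of a shallow teacher–student model, whose neurons are parallel to those of the teacher. Ainsworth et al. (2023) give matching algorithms and a small hand-built pair of networks that no permutation connects. Jordan et al. (2023) observe that interpolation shrinks activations. Our lower bound shows that no permutation can fully compensate for this shrinkage. Sharma et al. (2024) ask for one permutation per network that connects all pairs at once. Ito et al. (2025) find empirically that wide networks can be connected without permutations if the softmax temperature is recalibrated.

### 2.2 Output scale

Chizat et al. (2019) identified the output scale as the parameter that leads from the mean-field regime (Mei et al., 2018) to the kernel regime (Jacot et al., 2018). Our finite-width estimates adapt the arguments of Allen-Zhu et al. (2019) and Arora et al. (2019) to a path between two initialisations.

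### 2.3 Random subset sums

Pensia et al. (2020) brought the subset-sum theorem of Lueker (1998) to the pruning of neural networks. Da Cunha et al. (2023) treat a whole unit as one vector-valued summand whose coordinates share a random factor. We use this formulation with exchanges of neurons as summands. These summands are functions, so we prove a dimension-free statement, by a form of Maurey's sampling argument.

## 3 Preliminaries and contribution

We write $\varphi$ for the ReLU and $|\cdot|$ for the Euclidean norm. For functions of the input, $\|\cdot\|$ is the $L^2$ norm under the data distribution $P$. The letter $Z$ denotes an independent standard normal variable, and $C$ a universal constant that may change between occurrences.

A network has $L$ hidden layers of width $m\ge3$ and parameters $\theta=(W_1,\dots,W_L,a)$. On input $x\in\mathbb S^{d-1}$ it computes

$$z_0=\frac{(x,1)}{\sqrt2},\qquad h_l=W_lz_{l-1},\qquad z_l=\sqrt{2/m}\,\varphi(h_l),\qquad f(\theta,x)=\langle a,z_L\rangle .$$

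Its prediction at scale $A\ge1$ is $f_A=\lambda f$, where $\lambda=A/\sqrt m$. For $L=1$ this equals $\frac Am\sum_i a_i\varphi(\langle W_{1,i},(x,1)\rangle)$. An *initialisation* $\theta$ has i.i.d. standard normal entries, independent of the data. We denote trained parameters by $\vartheta$.

The risk of a function $v$ is $\mathcal L(v)=\mathbb E_P\,\ell(v(x),y)$, and $\mathcal L(\vartheta)$ is the risk of $f_A(\vartheta,\cdot)$. The barrier is

$$\operatorname{Bar}(\vartheta,\vartheta')=\max_{t\in[0,1]}\big[\mathcal L((1-t)\vartheta+t\vartheta')-(1-t)\mathcal L(\vartheta)-t\mathcal L(\vartheta')\big].$$

A permutation $\pi$ acts by reordering the rows of $W_L$ and the entries of $a$.

**Definition 3.1** (Padded task). A *padded task* has inputs $x=(s,u)/\sqrt2$, where $s$ is any random unit vector and $u$ is independent and uniform on $\mathbb S^{D-1}$. The label is a function $y(s)\in[-1,1]$, and $\ell(v,y)=(v-y)^2$. The *non-linearity* of the task is the $L^2$ distance from $y$ to the affine functions of $s$.

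**Definition 3.2** (Regular network). Let $L=1$, and let $\delta_i$ be the distance of the neuron $(a_i,W_{1,i})$ from its initial value. The network is *$R$-regular* if $\frac1m\sum_i e^{\delta_i^2/R^2}\le2$.

Regularity allows every neuron to move by order $R$, as in the feature-learning regime. Our main result is the following lower bound.

**Theorem 3.3** (Exponential width is necessary). *For every $R\ge1$ there is a constant $C_R$ with the following property. Let $L=1$, consider a padded task of non-linearity $\gamma>0$, and put $B=(\gamma/(2A))^{C_R}$. Suppose that*

$$m\le e^{BD}.$$

*With probability $1-O(1/m)$ over two independent initialisations, all $R$-regular networks $\vartheta,\vartheta'$ obtained from them and having risk at most $B$ satisfy*

$$\min_\pi\operatorname{Bar}(\vartheta,\pi\vartheta')\ge B .$$

The theorem places no other restriction on the training algorithm. Gradient flow meets its hypotheses, for instance on the XOR task $s\in\{\pm e_1,\pm e_2\}$, $y=s_1^2-s_2^2$.

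**Corollary 3.4** (Gradient flow). *Let $L=1$ and consider a padded task in which $s$ takes finitely many values and $\gamma>0$. There is $C_0$, depending only on the law of $(s,y)$, with the following property. Suppose that*

$$A\ge C_0,\qquad \min\{m,\,D/\log m\}\ge A^{2C_0},\qquad C_0A^2(1/m+1/D)\le\zeta\le A^{-C_0}.$$

*Run $\dot\vartheta=-\lambda^{-2}\nabla\mathcal L(\vartheta)$ from two independent initialisations, stopping each run once its risk is at most $\zeta$. With probability at least $1-C_0A^2/m$, both runs stop by time $C_0\log(1/\zeta)$, both move by at most $C_0/\lambda$, and their barrier is at least $A^{-C_0}$ under every permutation.*

For fixed $A$, the risks can thus tend to zero while the barrier stays constant, at all large widths up to $e^{\Omega(D)}$.

For the upper bound, call a loss *admissible* if it is non-negative, convex in $v$, integrable at $v=0$, and satisfies

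$$|\ell(v,y)-\ell(v',y)|\le(2+|v|+|v'|)\,|v-v'|.$$

The square, logistic and hinge losses with $|y|\le1$ are admissible.

**Theorem 3.5** (Dimension-free connectivity). *There is a universal constant $C_*$ with the following property. Take any $d$, $L$, $P$ and admissible loss. Let $k\ge2$, $R\ge1$ and $\varepsilon\in(0,1/2)$, and suppose that*

$$\Big(\frac{k\,2^LR\log m}{\varepsilon}\Big)^{C_*}\le A\le\sqrt m .$$

*With probability at least $1-\varepsilon$ over independent initialisations $\theta^1,\dots,\theta^k$, for all $\vartheta^1,\dots,\vartheta^k$ with $|\vartheta^i-\theta^i|\le R/\lambda$ there are permutations $\pi_1,\dots,\pi_k$ such that*

$$\operatorname{Bar}(\pi_i\vartheta^i,\pi_j\vartheta^j)\le\varepsilon\quad\text{for all }i,j.$$

*Each permutation moves at most $m/\sqrt A$ neurons, all in the last hidden layer.*

The radius $R/\lambda$ is the natural one. By Cauchy–Schwarz, the flow of Corollary 3.4 stays within it up to time $T$ if $R^2\ge T\mathcal L(\theta)$. If $A=m^{b}$ with $0<b\le1/2$, the required width is polynomial in $k2^LR/\varepsilon$. For the networks of Corollary 3.4, the two theorems place the optimal barrier between $A^{-C_0}$ and $O(A^{-1/C_*}\log m)$.

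The cancellations behind Theorem 3.5 come from the next result.

**Theorem 3.6** (Subset sums in Hilbert space). *Let $Y_1,\dots,Y_n$ be i.i.d. symmetric random vectors in a separable Hilbert space, with covariance operator $\Sigma$. Suppose that $\mathbb E\|Y_1\|^4\le\sigma^4$ and $\Pr[\max_p\|Y_p\|>\sigma]\le\delta<1$. With probability at least $1-3\delta$, for every $\nu$ with $\|\nu\|\le1/(2\sigma)$ there is $J\subseteq\{1,\dots,n\}$ such that*

$$|J|\le6n\sigma\|\nu\|\qquad\text{and}\qquad\Big\|\frac1n\sum_{p\in J}Y_p-\Sigma\nu\Big\|\le\frac7\delta\sqrt{\frac{\sigma^3\|\nu\|}{n}} .$$

## 4 Analysis

We first prove Theorem 3.6, and then the lower and upper bounds. Standard tools, the finite-width estimates and the proof of Corollary 3.4 are in Appendix A.

Both bounds replace the segment by an arc. For parameters $\theta,\theta'$, put

$$\theta_\alpha=\theta\cos\alpha+\theta'\sin\alpha,\qquad U(\alpha)=\cos\alpha+\sin\alpha,\qquad t(\alpha)=\frac{\sin\alpha}{U(\alpha)} .$$

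As $\alpha$ runs over $I=[0,\pi/2]$, the value $t=t(\alpha)$ runs over $[0,1]$, and $1\le U^2\le2$. By homogeneity,

$$f((1-t)\theta+t\theta',x)=U(\alpha)^{-L-1}f(\theta_\alpha,x).\tag{1}$$

### 4.1 Random subset sums in Hilbert space

*Proof of Theorem 3.6.* The empirical covariance $\Sigma_n=\frac1n\sum_pY_p\otimes Y_p$ satisfies $\mathbb E\|\Sigma_n-\Sigma\|_{\rm HS}\le\sigma^2/\sqrt n$. Define also

$$\Omega=\sup_{\|\nu\|,\|\nu'\|\le1}\frac1n\sum_p|\langle\nu,Y_p\rangle|\,\langle\nu',Y_p\rangle .$$

By symmetry, multiplying the summands by independent random signs preserves the law of $\Omega$. The $p$-th summand is a $\sqrt2\|Y_p\|$-Lipschitz function of $(\langle\nu,Y_p\rangle,\langle\nu',Y_p\rangle)$. Hence Fact A.1 gives

$$\mathbb E\,\Omega\le\frac4n\,\mathbb E\Big(\sum_p\|Y_p\|^4\Big)^{1/2}\le\frac{4\sigma^2}{\sqrt n}.$$

With probability at least $1-3\delta$, we therefore have $\max_p\|Y_p\|\le\sigma$ and $\|\Sigma_n-\Sigma\|_{\rm HS}+\Omega\le5\sigma^2/(\delta\sqrt n)$. Fix such an outcome.

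Given $\nu$, put each $p$ in $J$ independently with probability

$$q_p=\langle\nu,Y_p\rangle+|\langle\nu,Y_p\rangle|\le2\sigma\|\nu\|\le1.$$

The mean of $\frac1n\sum_{p\in J}Y_p$ is $\Sigma_n\nu+\frac1n\sum_p|\langle\nu,Y_p\rangle|Y_p$, which is within $5\sigma^2\|\nu\|/(\delta\sqrt n)$ of $\Sigma\nu$. The expected squared deviation from this mean is at most $2\sigma^3\|\nu\|/n$, and $\mathbb E|J|\le2n\sigma\|\nu\|$. By Markov's inequality, some $J$ exceeds neither bound by more than a factor 3. Adding the two errors and using $\sigma\|\nu\|\le1/2$ proves the claim. ∎

### 4.2 Proving the exponential lower bound

Below exponential width, the weights on the irrelevant coordinates are nearly orthogonal for every pair of neurons. Averaging over these coordinates then smooths the ReLU by the same amount all along the arc, whatever the permutation. The averaged network is therefore close to an analytic function of $\alpha$, which we continue to $\alpha=\pi$.

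Write neuron $i$ as $a_i\varphi(b_i(s)+\langle w_i,u\rangle/\sqrt2)$, where $b_i$ is affine in $s$. At initialisation, $b_i(s)\sim\mathcal N(0,3/2)$. Let $\bar\varphi(b)=\mathbb E\,\varphi(b+Z/\sqrt2)$. For every $b$ and $w$,

$$\big|\mathbb E_u\varphi(b+\langle w,u\rangle/\sqrt2)-\bar\varphi(b)\big|\le\frac{\big||w|-\sqrt D\big|+1}{\sqrt D}.\tag{2}$$

To see this, write $w=|w|e$ and let $\chi$ be an independent chi variable with $D$ degrees of freedom. Then $\chi\langle e,u\rangle$ is standard normal, $\mathbb E|\langle e,u\rangle|\le D^{-1/2}$, and $\mathbb E|\chi-\sqrt D|\le\sqrt2$.

**Lemma 4.1** (Analytic approximation). *There is $M$, depending only on $R$, such that the following holds with probability $1-O(1/m)$. Take any two $R$-regular networks and any permutation of the second. Let $a_i(\alpha),b_i(\alpha,s),w_i(\alpha)$ describe the arc $\vartheta_\alpha$ between them, and put*

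$$F(\alpha)=\frac Am\sum_ia_i(\alpha)\,\bar\varphi(b_i(\alpha,\cdot)).$$

1. *For real $\alpha$, we have $\|F(\alpha)-\mathbb E_uf_A(\vartheta_\alpha,\cdot)\|\le MA\sqrt{(\log m)/D}$.*
2. *On the strip $|\operatorname{Im}\alpha|<1/(60R)$, $F$ is a holomorphic $L^2$-valued function with $\|F\|\le MA$.*
3. *The function $F(0)+F(\pi)$ is affine in $s$.*

*Proof.* We use two properties of the initial weights, each of which holds with probability $1-O(1/m)$.

First, for all $m^2$ pairs $(i,j)$, both singular values of the $D\times2$ Gaussian matrix $(w_i,w_j')$ are within $C\sqrt{\log m}$ of $\sqrt D$. Second, by Chebyshev's inequality, the averages over $i$ of $e^{a_i^2/12}$ and of $\mathbb E_se^{b_i(s)^2/12}$ are at most 2 in both networks.

Training changes $a_i$ and $b_i(s)$ by at most $\sqrt{3/2}\,\delta_i$. Regularity and the AM–GM inequality then show that both trained networks satisfy

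$$\frac1m\sum_ie^{a_i^2/(48R^2)}\le2,\qquad\frac1m\sum_i\mathbb E_se^{b_i(s)^2/(48R^2)}\le2.\tag{3}$$

Relabel the second network according to the permutation.

For claim 1, the first property gives $\big||w_i(\alpha)|-\sqrt D\big|\le C\sqrt{\log m}+\delta_i+\delta_i'$. Apply (2) to each neuron and sum, using Cauchy–Schwarz, regularity and (3).

For claim 2, note that $\bar\varphi''(b)=e^{-b^2}/\sqrt\pi$. So $\bar\varphi$ is entire, and integrating vertically from the real axis gives

$$|\bar\varphi(p+\mathrm iq)|\le C(1+|p|)e^{2q^2}.$$

Let $n_i=\max\{|a_i|,|a_i'|,|b_i(s)|,|b_i'(s)|\}$. On the strip, $|\operatorname{Im}b_i(\alpha,s)|^2\le8n_i^2/(60R)^2$, and therefore

$$|a_i(\alpha)\bar\varphi(b_i(\alpha,s))|^2\le C(1+n_i^4)\,e^{n_i^2/(100R^2)}\le CR^4e^{n_i^2/(48R^2)}.$$

Jensen's inequality and (3) give $\|F(\alpha)\|\le CR^2A$. Being pointwise holomorphic and bounded in $L^2$, the function $F$ is holomorphic as a map into $L^2$.

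For claim 3, the identity $\bar\varphi(b)-\bar\varphi(-b)=b$ gives $F(0)+F(\pi)=\frac Am\sum_ia_ib_i$. ∎

*Proof of Theorem 3.3.* Work on the event of Lemma 4.1, and suppose that some permutation has barrier below $B$. Then every network on the segment has risk at most $2B$. Since $y$ does not depend on $u$, Jensen's inequality and (1) give

$$\|\mathbb E_uf_A(\vartheta_\alpha,\cdot)-U(\alpha)^2y\|\le2\sqrt{2B}\qquad(\alpha\in I).$$

Let $G(\alpha)=F(\alpha)-U(\alpha)^2y$, and recall that $\log m\le BD$. After enlarging $M$, we have $\|G\|\le MA\sqrt B$ on $I$ and $\|G\|\le MA$ on the whole strip.

Apply Fact A.2 to the rectangle $-1<\operatorname{Re}\alpha<4$, $|\operatorname{Im}\alpha|<1/(100R)$, with the slit $I$ removed. The harmonic measure $\omega\in(0,1)$ of the slit, seen from the point $\pi$, depends only on $R$. We obtain $\|G(\pi)\|\le MAB^{\omega/2}$.

Now $U(0)^2=U(\pi)^2=1$ and $F(0)+F(\pi)$ is affine. Hence

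$$2\gamma\le\|F(0)+F(\pi)-2y\|\le\|G(0)\|+\|G(\pi)\|\le2MAB^{\omega/2}.$$

Since $\gamma/(2A)\le1/2$, this is false when $C_R$ is large enough in terms of $M$ and $\omega$. ∎

The bound also transfers to the training loss. With probability $1-O(1/m)$, all the networks on these segments satisfy $\frac Am\sum_i|a_i||W_{1,i}|=O_R(A\sqrt d)$. By the Rademacher bound for this class (Bach, 2017), their empirical risks on $n$ samples deviate uniformly from their risks by $O_R(A^2d/\sqrt n)$ in expectation. For fixed $A$, $R$ and $\gamma$, a sample of size $O(d^2)$ thus already exhibits a constant barrier.

### 4.3 Proving dimension-free connectivity

Put

$$\Lambda=\frac{k2^LR\log m}{\varepsilon},\qquad\delta=\Lambda^{-2},\qquad N=\lceil A^{1/10}\rceil .$$

We write $X\lesssim Y$ for $X\le\Lambda^CY$. The constant $C_*$ is chosen last. Thus $m$ exceeds any universal constant that we need, and every quantity shown to be $\lesssim N^{-1/3}$ is at most $\Lambda^{-20}$.

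Let $\mathcal G\subset I$ be the grid of $N+1$ equally spaced angles, endpoints included. For a function $F(\alpha,x)$, write $F(\alpha)=F(\alpha,\cdot)$. Let $H$ be the Hilbert space with norm $\|F\|_H^2=\sum_{\beta\in\mathcal G}\|F(\beta)\|^2$. We identify a kernel $K$ with its integral operator on $H$, and write $\mathcal H(K)$ and $\|\cdot\|_K$ for its reproducing kernel Hilbert space and norm. Until the final proof, we consider one pair of initialisations $\theta,\theta'$.

#### The effect of exchanging two neurons

Let $(a_i,w_i)$ and $(a_j',w_j')$ be the neurons of the last hidden layers, and put

$$\psi_{ij}(\alpha,x)=\sqrt2\,(a_i\cos\alpha+a_j'\sin\alpha)\,\varphi\big(\langle w_i\cos\alpha+w_j'\sin\alpha,\ z_{L-1}(\theta_\alpha,x)\rangle\big).$$

Then $f_A(\theta_\alpha,x)=\frac Am\sum_i\psi_{ii}(\alpha,x)$. Group the indices into disjoint *couples*, and for a couple $p=\{i,j\}$ define

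$$X_p=\psi_{ij}+\psi_{ji}-\psi_{ii}-\psi_{jj}.$$

Exchanging the two neurons of $p$ in either network adds $\frac AmX_p$ to the prediction along the arc. Given the first $L-1$ layers, the $X_p$ are i.i.d. and symmetric. Let $\hat\Sigma$ be their conditional covariance kernel.

For two points $(\alpha,x)$ and $(\beta,x')$, write

$$\rho=\langle x,x'\rangle,\qquad c_1=\cos\alpha\cos\beta,\qquad c_2=\sin\alpha\sin\beta,\qquad c=c_1+c_2=\cos(\alpha-\beta).$$

We also use the kernels

$$\hat K=c\,\langle z_L(\theta_\alpha,x),z_L(\theta_\beta,x')\rangle,\qquad\hat\Theta=c\,\langle\nabla f(\theta_\alpha,x),\nabla f(\theta_\beta,x')\rangle,$$

where the gradient is in the parameters.

The limits of these kernels involve the arc-cosine kernel (Cho and Saul, 2009). For standard normals $Z,Z'$ of correlation $v$,

$$\kappa(v)=2\,\mathbb E\,\varphi(Z)\varphi(Z')=\frac{\sqrt{1-v^2}+(\pi-\arccos v)v}{\pi}=\sum_{j\ge0}\kappa_jv^j .$$

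Here $\kappa_0=1/\pi$, $\kappa_1=1/2$, and the other odd coefficients vanish. For even $j$, we have $\kappa_{j+2}/\kappa_j=\frac{(j-1)^2}{(j+1)(j+2)}\ge\frac1{12}$. Moreover $\kappa(1)=\kappa'(1)=1$, $\kappa$ is 1-Lipschitz, and $|\kappa'(v)-\kappa'(v')|\le|v-v'|^{1/2}$.

Set $Q_0=(1+\rho)/2$, $Q_l=\kappa(cQ_{l-1})$ and $Q=Q_{L-1}$. The limit kernels are

$$K=cQ_L,\qquad\Theta=c\,\partial_cK=\sum_{l=1}^{L+1}cQ_{l-1}\prod_{j=l}^Lc\,\kappa'(cQ_{j-1}),$$

$$\Sigma=4\big[c\,\kappa(cQ)-c_1\kappa(c_1Q)-c_2\kappa(c_2Q)\big].$$

We can expand $K=\sum_{n\ge1}\sum_{q\le n}p_{n,q}c^n\rho^q$ with $p_{n,q}\ge0$, $\sum p_{n,q}=1$ and $\sum np_{n,q}=L+1$. The coefficients of $\Theta$ are $np_{n,q}$, so $K\preceq\Theta$.

**Lemma 4.2** (Finite width). *With probability $1-O(\delta)$, the following hold.*

1. *The operators $\hat K-K$, $\hat\Theta-\Theta$ and $\hat\Sigma-\Sigma$ have norm $\lesssim N^{-4}$ on $H$. Also $\big\||z_l(\theta_\beta,\cdot)|^2-1\big\|\lesssim N^{-4}$ for all $l$ and all $\beta\in\mathcal G$.*
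2. *Let $|\Delta|,|\Delta'|\le R/\lambda$, and let $J$ be any set of at most $N^{2/3}m/A$ couples. Let $\vartheta_\alpha^J$ be the arc from $\theta+\Delta$ to $\theta'+\Delta'$ after the exchanges in $J$. For every $\alpha\in I$, with nearest grid point $\beta$,*

$$\Big\|f_A(\vartheta^J_\alpha,\cdot)-\lambda f(\theta_\beta,\cdot)-\lambda\langle\nabla f(\theta_\beta,\cdot),\Delta_\beta\rangle-\frac Am\sum_{p\in J}X_p(\beta)\Big\|\lesssim N^{-1/3}.$$

The proof is in Appendix A.2.

#### Approximating the required correction

By (1), we would like to turn the function $F$ computed along the arc into

$$TF(\alpha)=U(\alpha)^L\big(F(0)\cos\alpha+F(\pi/2)\sin\alpha\big)=U(\alpha)^{L+1}\big((1-t)F(0)+tF(\pi/2)\big).$$

Subset sums of the $X_p$ can approximate elements of $\mathcal H(\Sigma)$. The next lemma shows that the correction $TF-F$ is close to such an element, at a cost independent of the dimension.

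**Lemma 4.3** (Correction). *Let $\|F\|_\Theta\le1$ and $\eta\in(0,1/2)$. There is $g$ with $\|g\|_\Sigma\le(2^L/\eta)^C$ and $|TF-F-g|\le\eta$ on $I\times\mathbb S^{d-1}$.*

*Proof.* We use Fact A.3 throughout. We let $\alpha$ range over the whole circle and allow complex functions, since taking real parts at the end increases neither norms nor errors.

*Step 1: a smaller kernel.* Let

$$E=\sum_{j\ge2\text{ even}}\kappa_jc^{j-1}Q^j,\qquad\bar E=(1+c)E.$$

Comparing binomial coefficients gives $c^{j+1}-c_1^{j+1}-c_2^{j+1}\succeq c_1c_2c^{j-1}$ for $j\ge1$. Thus $\Sigma\succeq c_1c_2E$, and

$$\|G\cos\alpha\sin\alpha\|_\Sigma\le\|G\|_E\quad\text{for all }G\in\mathcal H(E).\tag{4}$$

The power series $Q$ has constant term at least $1/\pi$. Together with $\kappa_j\le12\kappa_{j+2}$, this gives $c^2E\preceq12\pi^2E$. Since $K=\kappa_0c+\kappa_1c^2Q+c^2E$, we obtain

$$c^2E\preceq CE,\qquad c\bar E\preceq C\bar E,\qquad K\preceq C\bar E.\tag{5}$$

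*Step 2: truncation.* For $M>L$, split $\Theta=\Theta_{\le M}+\Theta_{>M}$ according to the degree in $c$. At $\rho=1$ and $c=1-1/M$, induction gives $1-cQ_{l-1}\le l/M$. The product formula for $\Theta$ then yields

$$\Theta_{>M}(1,1)\le2\big[\Theta(1,1)-\Theta(1-1/M,1)\big]\le CL^3/\sqrt M,$$

where the arguments are $(c,\rho)$. Split $F=F_1+F_2$ accordingly. For a suitable $M\le(2^L/\eta)^C$, we have $|TF_2-F_2|\le\eta/2$ everywhere. Since $\Theta_{\le M}\preceq MK$, (5) gives $\|F_1\|_{\bar E}\le C\sqrt M$. Moreover, $F_1$ has the form $\sum_{|j|\le M}e^{\mathrm ij\alpha}g_j(x)$.

*Step 3: changing frequencies.* Write $\bar E=\sum_je^{\mathrm ij(\alpha-\beta)}\bar E_j(\rho)$. Distinct frequencies are orthogonal in $\mathcal H(\bar E)$, and $\|e^{\mathrm ij\alpha}h\|_{\bar E}=\|h\|_{\bar E_j}$ for every function $h$ of $x$.

The Fourier coefficients of $(1+c)c^n$ are binomial probabilities at the frequencies with the parity of $n$. At the other frequencies, they are the averages of the two neighbouring coefficients. So they are even in $j$ and non-increasing in $|j|$, and therefore $\bar E_{j'}\succeq\bar E_j$ whenever $|j'|\le|j|$.

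Also, $e^{\pm\mathrm i(\alpha-\beta)}\preceq2c$, so by (5) multiplication by $e^{\pm\mathrm i\alpha}$ has norm at most $C$ on $\mathcal H(\bar E)$. Hence

$$\|e^{\mathrm ij'\alpha}g_j\|_{\bar E}\le C^L\sqrt M\quad\text{whenever }|j'|\le|j|+L.\tag{6}$$

*Step 4: dividing out the endpoints.* The trigonometric polynomial $Te^{\mathrm ij\alpha}-e^{\mathrm ij\alpha}$ has degree at most $\max\{|j|,L+1\}$ and vanishes at $0$ and $\pi/2$. Its coefficients have $\ell^1$ norm at most $2^{L+2}$. With $\zeta=e^{\mathrm i\alpha}$,

$$U-1=\tfrac{1-\mathrm i}2\,\zeta^{-1}(\zeta-1)(\zeta-\mathrm i).$$

Exact division by either linear factor multiplies the $\ell^1$ norm by at most $2M$. So $Te^{\mathrm ij\alpha}-e^{\mathrm ij\alpha}=(U-1)\chi_j$, where $\chi_j$ has degree at most $|j|+L$ and $\ell^1$ norm at most $C2^LM^2$.

Put $G=\sum_j\chi_jg_j$. By (6), $\|G\|_{\bar E}\le(2^L/\eta)^C$. Since $U^2-1=2\cos\alpha\sin\alpha$, on $I$ we have

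$$TF_1-F_1=(U-1)G=\frac{2G}{1+U}\cos\alpha\sin\alpha .$$

*Step 5: returning to $\mathcal H(E)$.* Write $G=G_0+G_1$ with $G_0\in\mathcal H(E)$ and $G_1\in\mathcal H(cE)$. Since $U(\alpha)U(\beta)\preceq2c$, (5) shows that $\|UG_1\|_E\le C\|G\|_{\bar E}$ and that multiplication by $U^2$ has norm at most $C$ on $\mathcal H(E)$. On $I$,

$$\frac{2G}{1+U}=r_0(U^2)\,G_0+r_1(U^2)\,UG_1,\qquad r_0(v)=\frac2{1+\sqrt v},\quad r_1(v)=\frac{r_0(v)}{\sqrt v}.$$

Both $r_0$ and $r_1$ are holomorphic on a neighbourhood of the disc $|v-3/2|\le1$. Their Taylor polynomials of degree $n$ at $3/2$ therefore have bounded coefficients and error at most $C2^{-n}$ on $[1,2]$.

Substituting these polynomials gives an element of $\mathcal H(E)$ of norm at most $C^n\|G\|_{\bar E}$. Since $E\le1$ on the diagonal, its uniform error on $I\times\mathbb S^{d-1}$ is at most $C2^{-n}\|G\|_{\bar E}$. Take $n=O(L+\log(1/\eta))$ to make this error at most $\eta/2$, and conclude by (4). ∎

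#### The random function at initialisation

The function $f(\theta_\alpha,x)$ need not be close to a dimension-free ball of $\mathcal H(\Theta)$. We split it into a part that lies in such a ball and a part that affects the risk only as independent noise.

Let $\mathcal K$ be the ball of radius $2R$ in the reproducing kernel Hilbert space of $\Theta(1,\rho)$ on $\mathbb S^{d-1}$. It is convex, and it contains every slice $F(\beta)$ of a function with $\|F\|_\Theta\le2R$. Its elements satisfy $\|h\|\le2R\sqrt{L+1}\le\Lambda$.

**Lemma 4.4** (Signal and noise). *There are a deterministic function $\tau:\mathbb S^{d-1}\to[0,1]$ and, on an extension of the probability space, random functions $F^\flat$ and $\xi$ with the following properties. Put $\mathcal L_\mu(v)=\mathbb E\,\ell(v(x)+\mu\tau(x)Z,y)$. With probability $1-O(\delta)$, we have $\|F^\flat\|_\Theta\lesssim1$, and for every $\beta\in\mathcal G$:*

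1. *$\|f(\theta_\beta,\cdot)-F^\flat(\beta)-\xi(\beta)\|\le\delta$ and $\|F^\flat(\beta)\|+\|\xi(\beta)\|=O(\Lambda)$.*
2. *Let $t=t(\beta)$ and $\mu=\lambda U(\beta)^{-L-1}$. Every $v\in\lambda\big((1-t)F^\flat(0)+tF^\flat(\pi/2)\big)+\mathcal K$ satisfies*

$$|\mathcal L(v+\mu\xi(\beta))-\mathcal L_\mu(v)|=O(1/\Lambda).$$

*Proof.* Let $r=\lceil\Lambda^{15}\rceil$. Let $\Pi_q$ project onto the top $r$ eigenvectors of $\mathbb E[x^{\otimes q}(x^{\otimes q})^\top]$, a matrix of trace 1, or onto all of them if there are fewer. Define

$$K^\flat=\sum_{n\le r}\sum_{q\le n}p_{n,q}\,c^n\,\langle\Pi_qx^{\otimes q},\Pi_qx'^{\otimes q}\rangle\preceq K.$$

This kernel has rank at most $4r^4\lesssim1$. The diagonal of $K-K^\flat$ does not depend on the angle, and we call it $\tau(x)^2$. At a fixed angle, the norm of $K-K^\flat$ as an operator on $L^2(P)$ is at most

$$\frac1r+\sum_{n>r,\,q}p_{n,q}\le\frac{L+2}r\le\Lambda^{-14}.$$

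Write $K^\flat=\Phi\Phi^*$, where $\Phi$ maps a Euclidean space of dimension $\lesssim1$ isometrically onto $\mathcal H(K^\flat)$. Condition on hidden weights for which the bounds on $\hat K$ and $z_L$ in Lemma 4.2 hold. The linear map $\Psi:(a,a')\mapsto f(\theta_\beta,x)$ into $H$ satisfies $\Psi\Psi^*=\hat K$. By Fact A.4 and the bound on the rank, there is a contraction $V$ with $\|\Phi-\Psi V\|_{\rm HS}\lesssim N^{-2}$.

We may represent $(a,a')=V\Gamma+(\mathrm{id}-VV^*)^{1/2}\Gamma'$, with independent standard Gaussian vectors $\Gamma,\Gamma'$. Set

$$F^\flat=\Phi\Gamma,\qquad\xi=\Psi(\mathrm{id}-VV^*)^{1/2}\Gamma'.$$

Then $\|F^\flat\|_\Theta\le|\Gamma|$, and the error in claim 1 is a slice of $(\Psi V-\Phi)\Gamma$. The norm bound and claim 1 follow from Gaussian tail bounds.

For claim 2, condition on $\Gamma$ as well. The covariance of $\xi$ is $\hat K-\Psi VV^*\Psi^*$. Hence the covariance operator of $\xi(\beta)$ has norm at most $2\Lambda^{-14}$. Its pointwise standard deviation $\hat\tau$ satisfies

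$$\|\hat\tau-\tau\|^2\le\mathbb E_P|\hat\tau^2-\tau^2|\lesssim N^{-2}.$$

Fix $\beta$ and $v$, and let $G=\mathcal L(v+\mu\xi(\beta))$, a function of $\Gamma'$. Admissibility gives $|\mathbb EG-\mathcal L_\mu(v)|=O(1/\Lambda)$ and $|\nabla G|\le C\Lambda^{-7}(\Lambda+\|\xi(\beta)\|)$. By Fact A.5, for $p\ge2$,

$$(\mathbb E|G-\mathbb EG|^p)^{1/p}\le C\sqrt p\,\Lambda^{-7}(\Lambda+\sqrt p).\tag{7}$$

The ellipsoid $\mathcal K\subset L^2(P)$ has Gaussian width at most $2R\sqrt{L+1}\le\Lambda$. By Sudakov's inequality it has a $\delta$-net of size $e^{O(\Lambda^6)}$. Take $p=C\Lambda^6$, so that (7) is $O(1/\Lambda)$. Markov's inequality and a union bound prove claim 2 on the net, for all $\beta\in\mathcal G$. Both risks are $O(\Lambda)$-Lipschitz on the functions involved, so the claim extends to $\mathcal K$. ∎

#### Proof of Theorem 3.5

Apply Lemmas 4.2 and 4.4 to each pair $i<j$, and mark the objects of that pair with the superscript $ij$ or $ji$.

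*The subset-sum instances.* Give each network $j$ its own block of $n=\lfloor m/(2k)\rfloor$ couples. For $p$ in this block, let

$$Y_p=(X_p^{ij})_{i\ne j}\in H^{k-1}.$$

Condition on the first $L-1$ layers of all the networks. The $Y_p$ are then i.i.d. Exchanging the two neurons of $p$ in network $j$ negates $Y_p$, so $Y_p$ is symmetric. Exchanging them in network $i$ negates only the component $X_p^{ij}$. Hence the covariance of $Y_p$ is block diagonal, with blocks $\hat\Sigma^{ij}$.

For $q\ge2$, the conditional $L^q$ norm of $X_p^{ij}(\beta,x)$ is at most $Cq|z_{L-1}|$. When the bounds on $z_{L-1}$ in Lemma 4.2 hold, Minkowski's inequality gives $(\mathbb E\|Y_p\|^q)^{1/q}\le Cq\sqrt{kN}$. So Theorem 3.6 applies to each block with $\sigma=C\sqrt{kN}\log^2m\lesssim\sqrt N$.

All these events hold together with probability $1-O(k^2\delta)\ge1-\varepsilon$. Fix such an outcome, and any trained networks as in the statement.

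*The targets.* Fix a pair $i<j$, with displacements $\Delta,\Delta'$. The map sending $(\Delta,\Delta')$ to $\langle\nabla f(\theta_\beta,x),\Delta_\beta\rangle\in H$, composed with its adjoint, is $\hat\Theta$. By Fact A.4, the function $\lambda\langle\nabla f(\theta_\beta,x),\Delta_\beta\rangle$ is within $\delta$ in $H$ of some $F_\Delta$ with $\|F_\Delta\|_\Theta\le2R$.

Put $F=\lambda F^\flat+F_\Delta$, so that $\|F\|_\Theta\lesssim1$. After rescaling, Lemma 4.3 gives $g^{ij}$ with $|TF-F-g^{ij}|\le\delta$ on $I\times\mathbb S^{d-1}$ and $\|g^{ij}\|_\Sigma\le b$, for some $b\lesssim1$.

In $H$ we can write $g^{ij}=\Sigma^{1/2}h$ with $\|h\|_H\le b$. Apply $\Sigma^{-1/2}$ to the part of $h$ in the eigenspaces with eigenvalue above $(\delta/b)^2$. This gives $\nu^{ij}$ with $\|\nu^{ij}\|_H\le b^2/\delta$ and $\|\Sigma\nu^{ij}-g^{ij}\|_H\le\delta$. By Lemma 4.2,

$$\|\hat\Sigma^{ij}\nu^{ij}-g^{ij}\|_H\le2\delta.$$

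*The permutations.* In block $j$, let $\nu$ have component $\frac m{nA}\nu^{ij}$ for $i<j$, and component $0$ for $i>j$. Then $\|\nu\|\lesssim1/A$, so $\|\nu\|\le1/(2\sigma)$. Theorem 3.6 gives a set $J_j$ with $|J_j|\lesssim\sqrt Nm/A$. After multiplication by $An/m$, its approximation error is $\lesssim\sqrt{AN^{3/2}/m}\lesssim N^{-4}$.

Let $\pi_j$ exchange the couples in $J_j$. It moves at most $m/\sqrt A$ neurons. The pair $i<j$ undergoes the exchanges in the disjoint union $J=J_i\cup J_j$, which has size at most $N^{2/3}m/A$. The set $J_j$ contributes approximately $g^{ij}$, and $J_i$ approximately zero, so

$$\Big\|\frac Am\sum_{p\in J}X^{ij}_p-g^{ij}\Big\|_H=O(\delta).$$

*The barrier.* Let $\alpha\in I$ have nearest grid point $\beta$. By Lemmas 4.2 and 4.4, the prediction $f_A(\vartheta_\alpha^J,\cdot)$ is within $O(\delta)$ of $TF(\beta)+\lambda\xi(\beta)$. Divide by $U(\alpha)^{L+1}$ as in (1); replacing this factor by $U(\beta)^{L+1}$ costs $\lesssim1/N$. Thus the prediction $v_\alpha$ on the segment satisfies

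$$\big\|v_\alpha-(1-t)F(0)-tF(\pi/2)-\mu\xi(\beta)\big\|=O(\delta),$$

where $t=t(\beta)$ and $\mu=\lambda U(\beta)^{-L-1}\le\lambda$. At the two endpoints, $\mu=\lambda$.

The functional $\mathcal L_\mu$ is convex, and it is non-decreasing in $\mu\ge0$ by Jensen's inequality. Using claim 2 of Lemma 4.4 at $\beta$, and then at the endpoints,

$$\begin{aligned}\mathcal L(v_\alpha)&\le\mathcal L_\mu\big((1-t)F(0)+tF(\pi/2)\big)+O(1/\Lambda)\\&\le(1-t)\mathcal L_\lambda(F(0))+t\mathcal L_\lambda(F(\pi/2))+O(1/\Lambda)\\&\le(1-t)\mathcal L(\vartheta^i)+t\mathcal L(\vartheta^j)+O(1/\Lambda).\end{aligned}$$

Replacing $t(\beta)$ by $t(\alpha)$ costs $O(\Lambda^2/N)$. The barrier is therefore $O(1/\Lambda)=O(\varepsilon/\log m)$, which is at most $\varepsilon$. ∎

The construction of the permutations used neither the loss nor the labels. To control the training and test barriers together, take $P$ to be the even mixture of the two distributions, and record in the label which one a point came from. Then apply claim 2 of Lemma 4.4 to the loss restricted to each of them, with $\varepsilon/2$ in place of $\varepsilon$.

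## 5 Limitations and future work

Theorem 3.3 is proved for one hidden layer, the square loss and noiseless labels. Its constant $B$ comes from a harmonic measure and is very small, so the theorem does not predict the size of barriers seen in experiments. Extending it to deep mean-field networks remains open.

Regularity excludes solutions carried by a few very large neurons. It also excludes weight decay run long enough to erase the weights on the irrelevant coordinates. The proof suggests that erasing these weights is one way for training to make networks easier to merge.

In Theorem 3.5 we have not optimised the exponent, and we do not know whether the factors $2^L$ and $\log m$ are needed. The permutations are chosen jointly for $k$ given networks, which is weaker than one rule connecting all solutions. We also prove only that they exist. Turning the sampling argument of Theorem 3.6 into a practical merging algorithm is left open.

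## A Technical tools

### A.1 Standard results

We use standard Gaussian tail, singular value and covering estimates as in Vershynin (2018), and the following facts.

**Fact A.1** (Maurer, 2016). Let $\psi_p$ be real functions and $\phi_p$ be $\ell^2$-valued functions on a countable set, with $\psi_p(v)-\psi_p(v')\le|\phi_p(v)-\phi_p(v')|$. For independent random signs $\epsilon_p,\epsilon_{pj}$,

$$\mathbb E\sup_v\sum_p\epsilon_p\psi_p(v)\le\sqrt2\,\mathbb E\sup_v\sum_{p,j}\epsilon_{pj}\phi_p(v)_j .$$

**Fact A.2** (Two-constants theorem; Ransford, 1995). Let $G$ be a Hilbert-space-valued function, holomorphic near the closure of a bounded planar domain. Suppose that $\|G\|\le M$ on the domain and that $\|G\|\le\eta M$, with $\eta\le1$, on a closed part of its boundary. Then $\|G(z)\|\le\eta^{\omega}M$, where $\omega$ is the harmonic measure of that part seen from $z$.

**Fact A.3** (Aronszajn, 1950). Write $K_1\preceq K_2$ if $K_2-K_1$ is positive semidefinite. Multiplying by a positive semidefinite kernel preserves this order. If $\psi(z)\overline{\psi(z')}K_1\preceq K_2$, then $\|\psi G\|_{K_2}\le\|G\|_{K_1}$. Every $G\in\mathcal H(K_1+K_2)$ is a sum $G_1+G_2$ with $\|G_i\|_{K_i}\le\|G\|_{K_1+K_2}$. Finally, $|G(z)|\le\|G\|_K\sqrt{K(z,z)}$.

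**Fact A.4** (Douglas, 1966). If bounded operators $\Phi,\Psi$ into a Hilbert space satisfy $\Phi\Phi^*\preceq\Psi\Psi^*+\eta\,\mathrm{id}$, then some contraction $V$ has $\|\Phi-\Psi V\|_{\rm op}\le\sqrt\eta$. This is Douglas's factorisation of $\Phi$ through $(\Psi,\sqrt\eta\,\mathrm{id})$. We also use that the natural map $\Psi:\mathcal H(K)\to H$ satisfies $\Psi\Psi^*=K$.

**Fact A.5** (Pisier, 1986). For an integrable, locally Lipschitz function $G$ of a standard Gaussian vector and $p\ge2$,

$$(\mathbb E|G-\mathbb EG|^p)^{1/p}\le C\sqrt p\,(\mathbb E|\nabla G|^p)^{1/p}.$$

### A.2 Proof of Lemma 4.2

We first prove bounds for fixed inputs, each with failure probability at most $e^{-(\log m)^2/C}$. This allows union bounds over $m^C$ events. In particular, assume for both initialisations that $|a|$, $|W_1z_0|$ and $\|W_l\|_{\rm op}$ for $l\ge2$ are at most $3\sqrt m$. We never use the operator norm of $W_1$.

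Define

$$D_l=\operatorname{diag}(\mathbb 1_{h_l>0}),\qquad v_L=a,\qquad b_l=\sqrt{2/m}\,D_lv_l,\qquad v_{l-1}=W_l^\top b_l.$$

Then $\nabla f=(b_1z_0^\top,\dots,b_Lz_{L-1}^\top,z_L)$ and $|b_l|,|z_l|\le C^L$. Along any segment, $f$ is piecewise polynomial and this formula gives its derivative almost everywhere. In the next two paragraphs, unprimed quantities belong to $(\theta_\alpha,x)$ and primed ones to $(\theta_\beta,x')$.

*Forward pass.* Given the earlier layers, the coordinates of $(h_l,h_l')$ are i.i.d. centred Gaussian pairs. They have variances $|z_{l-1}|^2,|z_{l-1}'|^2$ and covariance $c\langle z_{l-1},z_{l-1}'\rangle$. By Bernstein's inequality, each layer adds an error $C\log m/\sqrt m$ to the Gram matrix of $(z_l,z_l')$. It multiplies the earlier error by at most $C$. Hence

$$|\langle z_l,z_l'\rangle-Q_l|\lesssim m^{-1/2},\qquad\Big|\frac2m\operatorname{tr}(D_lD_l')-\kappa'(cQ_{l-1})\Big|\lesssim m^{-1/4}.\tag{8}$$

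Let $\hat Q$ be the cosine between $z_{L-1}$ and $z_{L-1}'$. Two terms $\psi_{ij}$ share both neurons, one neuron, or none, and in the last case they are uncorrelated. Expanding the covariance of $X_p$ accordingly gives

$$\hat\Sigma=4|z_{L-1}||z_{L-1}'|\big[c\,\kappa(c\hat Q)-c_1\kappa(c_1\hat Q)-c_2\kappa(c_2\hat Q)\big].$$

So $|\hat K-K|$ and $|\hat\Sigma-\Sigma|$ are $\lesssim m^{-1/2}$.

*Backward pass.* Fix $1\le l<L$, and let $\Pi$ project onto the span of $z_l,z_l'$. Condition on all layers other than $l+1$, and on the products of both initial matrices of layer $l+1$ with $\Pi$. This determines $D_l,D_l',b_{l+1},b_{l+1}'$. We can write

$$W_{l+1}=W_{l+1}\Pi+\tilde W(\mathrm{id}-\Pi),$$

and likewise with primes, where $(\tilde W,\tilde W')$ is a copy of $(W_{l+1},W'_{l+1})$ independent of the conditioning. Then

$$v_l=\tilde W^\top b_{l+1}+\Pi W_{l+1}^\top b_{l+1}-\Pi\tilde W^\top b_{l+1}.$$

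The last term is conditionally Gaussian with total variance at most $C^L$. So is the middle term if we condition on all hidden weights instead, because it is linear in $a$. Both therefore have norm $\lesssim1$.

The coordinates of $(\tilde W^\top b_{l+1},\tilde W'^\top b_{l+1}')$ are conditionally i.i.d. Gaussian pairs with covariance $c\langle b_{l+1},b_{l+1}'\rangle$. It follows that $\max_i|v_{l,i}|\lesssim1$. By Bernstein's inequality and (8),

$$\big|\langle b_l,b_l'\rangle-c\,\kappa'(cQ_{l-1})\langle b_{l+1},b_{l+1}'\rangle\big|\lesssim m^{-1/4}.$$

The same holds for $l=L$ with the last inner product replaced by 1. Unrolling the recursion gives $|\hat\Theta-\Theta|\lesssim m^{-1/4}$.

*Linearisation.* Let $\beta\in\mathcal G$ be nearest to $\alpha$, and let $\tilde\theta$ lie on the segment from $\theta_\alpha$ to $\theta_\alpha+\Delta_\alpha$. Since $R/\lambda\le\sqrt m/N$, each layer of $\tilde\theta$ differs from that of $\theta_\beta$ by at most $C\sqrt m/N$ in operator norm. For the first layer, we only need its action on $z_0$.

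Comparing $\tilde\theta$ with $\theta_\beta$, induction gives $|\tilde z_l-z_l|\lesssim1/N$ and $|\tilde h_l-h_l|\lesssim\sqrt m/N$. A coordinate whose activation changes either has $|h_{l,i}|\le N^{-2/3}$ or moves by more than $N^{-2/3}$. There are $\lesssim mN^{-2/3}$ coordinates of the first kind, by a Chernoff bound, and of the second kind, by the bound on $|\tilde h_l-h_l|$.

Since $\max_i|v_{l,i}|\lesssim1$, we get $|(\tilde D_l-D_l)v_l|\lesssim\sqrt mN^{-1/3}$. Backward induction then gives $|\tilde b_l-b_l|\lesssim N^{-1/3}$, and so $|\nabla f(\tilde\theta,x)-\nabla f(\theta_\beta,x)|\lesssim N^{-1/3}$. Integrating along the segment,

$$\lambda\big|f(\theta_\alpha+\Delta_\alpha,x)-f(\theta_\alpha,x)-\langle\nabla f(\theta_\beta,x),\Delta_\beta\rangle\big|\lesssim N^{-1/3}.\tag{9}$$

*Moving to the grid.* Let $w$ be a row of layer $L$ of either initialisation, and let $z(\alpha)=z_{L-1}(\theta_\alpha,x)$. Alternatively, let $w$ be either output vector, and let $z(\alpha)=z_L(\theta_\alpha,x)$. In both cases, $w$ is independent of the curve $z$, which is $C^L$-Lipschitz.

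Apply Gaussian tail bounds to all pairs from a net of $m^2$ angles. Between net points, use $|w|\le3\sqrt m$, or the fact that $z_0$ is constant. Uniformly in $\alpha\in I$, this gives

$$|\langle w,z(\alpha)\rangle|\lesssim1,\qquad|\langle w,z(\alpha)-z(\beta)\rangle|\lesssim1/N.$$

All initial output weights are also $\lesssim1$. Hence

$$|f(\theta_\alpha,x)-f(\theta_\beta,x)|\lesssim1/N,\qquad\frac Am\sum_{p\in J}|X_p(\alpha,x)-X_p(\beta,x)|\lesssim N^{-1/3}.\tag{10}$$

*Exchanging trained neurons.* The value $X_p(\alpha,x)$ depends on four output weights and four inner products $\langle w,z_{L-1}\rangle$, all of size $\lesssim1$. Let $e_p\in\mathbb R^8$ be their change under training, and let $\tilde X_p$ be the resulting value. Then $|\tilde X_p-X_p|\lesssim|e_p|+|e_p|^2$.

Training changes $z_{L-1}$ by $\lesssim1/A$, and not at all if $L=1$. So $\sum_p|e_p|^2\lesssim m/A^2$, and

$$\frac Am\sum_{p\in J}|\tilde X_p-X_p|\lesssim\sqrt{|J|/m}+1/A\lesssim N^{-1/3}.\tag{11}$$

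Bounds (9)–(11) prove claim 2 at a fixed $x$, uniformly in $\alpha,\Delta,\Delta',J$.

*Integrating over inputs.* Let $Y$ be one plus the largest of the layer norms listed at the start, divided by $\sqrt m$. Every error above is always at most $m^CY^{CL}$. Since $2^L\le m$ and $Y$ has Gaussian tails at scale $m^{-1/2}$, this bound has fourth moment at most $m^C$. By Cauchy–Schwarz, all the fixed-input bounds therefore hold in mean square.

Fubini's theorem and Markov's inequality turn them into $L^2(P)$ bounds that hold with probability $1-O(\delta)$. In particular, the three kernel differences have Hilbert–Schmidt norm $\lesssim Nm^{-1/4}\lesssim N^{-4}$. ∎

### A.3 Proof of Corollary 3.4

In this proof, constants may depend on the law of $(s,y)$, and $C_0$ is chosen last. All events used have probability $1-O(A^2/m)$. Since $\mathbb E\|f_A(\theta,\cdot)\|^2=A^2/m$, we may assume that $\mathcal L(\theta)\le4$.

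*The features are well conditioned.* Let $s_1,\dots,s_n$ be the values of $s$. Let $\Psi$ be the $n\times m$ matrix with entries $\mathbb E_u\varphi(b_i(s_r)+\langle w_i,u\rangle/\sqrt2)$. By (2), its initial entries are within $C\sqrt{(\log m)/D}$ of $\bar\varphi(b_i(s_r))$.

The matrix with entries $\mathbb E[\bar\varphi(b_i(s_r))\bar\varphi(b_i(s_{r'}))]$ is positive definite. Indeed, its Hermite expansion is a non-negative combination of entrywise powers of the correlation matrix of the $b_i(s_r)$. Infinitely many coefficients are positive, because $\bar\varphi$ is not a polynomial. The off-diagonal correlations lie in $[1/3,1)$, so high powers are close to the identity.

By Chebyshev's inequality, the least singular value of $\Psi$ is therefore at least $\sqrt m/C$. Each column is a Lipschitz function of its neuron, so such a bound persists on a ball $|\vartheta-\theta|\le\sqrt m/C'$.

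*The risk decays.* Suppose that $\vartheta$ is in this ball and $\mathcal L=\mathcal L(\vartheta)\le4$. There are output weights $a^*$ with $|a^*-a|\le C\sqrt{\mathcal L}/\lambda$ for which $\mathbb E_uf_A=y$ exactly.

The matrix with rows $w_i$ has operator norm at most $C(\sqrt m+\sqrt D)$, and $|a^*|\le C\sqrt m$. So the resulting prediction is $CA(1+\sqrt{D/m})$-Lipschitz in $u$. By the Poincaré inequality on the sphere, its risk is at most $CA^2(1/D+1/m)\le\zeta/2$.

Convexity in $a$ gives $\mathcal L-\zeta/2\le|\nabla\mathcal L|\,|a^*-a|$. While $\mathcal L\ge\zeta$, we thus have $\dot{\mathcal L}\le-\mathcal L/C$. As long as the flow stays in the ball, this bounds the stopping time as claimed and gives $\int\sqrt{\mathcal L}\,dt\le C$.

*The flow is regular.* Let $n_i$ be the initial value of $|a_i|+\|\langle W_{1,i},(x,1)\rangle\|$. These variables are i.i.d. and sub-Gaussian, so we may assume that $\frac1m\sum_ie^{n_i^2/C}\le2$. Cauchy–Schwarz bounds the speed of neuron $i$:

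$$\dot\delta_i\le\frac CA\sqrt{\mathcal L}\,(n_i+\delta_i).$$

Grönwall's inequality gives $\delta_i\le Cn_i/A$. For $A\ge C_0$, the flow therefore never reaches the boundary of the ball, moves by at most $C/\lambda$, and stays 1-regular. In particular, $\delta_i\le\sqrt{\log2m}$ is smaller than the initial norm of $w_i$. So no $w_i$ vanishes, and the risk is continuously differentiable along the flow.

Finally, apply Theorem 3.3 with $R=1$. For $C_0$ large enough, we have $B\ge A^{-C_0}\ge\zeta$ and $\log m\le BD$. ∎

## References

- S. Ainsworth, J. Hayase, S. Srinivasa. Git Re-Basin: merging models modulo permutation symmetries. ICLR, 2023.
- Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
- N. Aronszajn. Theory of reproducing kernels. *Trans. AMS*, 1950.
- S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov, R. Wang. On exact computation with an infinitely wide neural net. NeurIPS, 2019.
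- F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.
- L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
- Y. Cho, L. Saul. Kernel methods for deep learning. NIPS, 2009.
- A. da Cunha, F. d'Amore, E. Natale. Polynomially over-parameterized convolutional neural networks contain structured strong winning lottery tickets. NeurIPS, 2023.
- R. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. *Proc. AMS*, 1966.
- R. Entezari, H. Sedghi, O. Saukh, B. Neyshabur. The role of permutation invariance in linear mode connectivity of neural networks. ICLR, 2022.
- D. Ferbach, B. Goujaud, G. Gidel, A. Dieuleveut. Proving linear mode connectivity of neural networks via optimal transport. AISTATS, 2024.
- J. Frankle, G. K. Dziugaite, D. Roy, M. Carbin. Linear mode connectivity and the lottery ticket hypothesis. ICML, 2020.
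- A. Ito et al. Do we really need permutations? Impact of model width on linear mode connectivity. arXiv:2510.08023, 2025.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
- K. Jordan, H. Sedghi, O. Saukh, R. Entezari, B. Neyshabur. REPAIR: renormalizing permuted activations for interpolation repair. ICLR, 2023.
- G. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures & Algorithms*, 1998.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. ALT, 2016.
- S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. *PNAS*, 2018.
- A. Pensia, S. Rajput, A. Nagle, H. Vishwakarma, D. Papailiopoulos. Optimal lottery tickets via subset sum: logarithmic over-parameterization is sufficient. NeurIPS, 2020.
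- G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Springer, 1986.
- T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
- E. Sharma, D. Kwok, T. Denton, D. Roy, D. Rolnick, G. K. Dziugaite. Simultaneous linear connectivity of neural networks modulo permutation. arXiv:2404.06498, 2024.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- K. Zhan, P. Li, L. Wu. Analyzing the role of permutation invariance in linear mode connectivity. AISTATS, 2025.
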